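\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Stable fluctuations of the interface spectrum:\\ a Random Energy Model at complex temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In [\textit{A simplified Parisi Ansatz II}, Chaos Solitons Fractals 191, 115821 (2025)] Franchini argues that the interface Hamiltonian $\sum_{i\le N}h_i\sigma_i$ behaves as a Random Energy Model (REM) at any temperature. We ask which law governs the fluctuations of its levels in exponentially small windows that are still exponentially wider than the level spacing. The fields are i.i.d., and $|h_i|$ has a density of bounded variation and four moments. At the energy of any inverse temperature $0<\beta<\infty$, and for windows of width $e^{-aN}$ with $0<a<a_2(\beta)$, an explicit threshold, smooth level counts have symmetric stable limits once their low-frequency part is removed. The index $\alpha$ is selected by a variational formula and takes every value in $(0,2)$. For $\alpha>1$ the counting function converges, in finite-dimensional distributions, to harmonizable fractional stable motion. The cause is a REM in the variable conjugate to the energy: over any exponentially long range of imaginary inverse temperatures, with fixed positive real part, the high peaks of $\log|Z|$ form a Poisson process with exponential intensity.
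\end{abstract}

\tableofcontents

\section{Introduction}

The Random Energy Model (REM) of Derrida \cite{Derrida} has independent energy levels. The \textbf{interface model} of \cite{F1,F2} is a system of $N$ free spins in a random field, and its $2^N$ levels are determined by only $N$ numbers. In \cite{F2} it is argued that the two models are nevertheless equivalent at any temperature, and that thermal averages reduce to power means $\langle f^\lambda\rangle^{1/\lambda}$, the REM--PPP average.

Two forms of \textbf{REM universality} are established for this Hamiltonian. The local form concerns windows with a bounded number of levels. It was conjectured for number partitioning in \cite{BFM}, and proved in a range of subextensive energies in \cite{BCP,BCMN}; see also \cite{BK}. The other form concerns randomly thinned spectra \cite{BGK}. Concetti and Franchini \cite{CF1,CF2} have extended it to exponentially many retained configurations, and hence to extensive energies. In both forms one observes finitely many levels and finds a Poisson point process (PPP).

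Here we keep all the configurations, work at an extensive energy, and take windows exponentially wider than the level spacing. In a REM the counting function would then fluctuate like a Brownian motion. We show that, for windows wider than an explicit exponential scale, the interface has a one-parameter family of \textbf{stable} limits, with exponentially smaller amplitude. The fluctuations are carried by rare frequencies $t$ at which the partition function $Z(b+\ii t)$ is large, and these frequencies do form a REM. Its parameter is the stable index, and the amplitude is an optimized power mean of the REM--PPP kind.

We know of no earlier limit theorem for the interface in this regime. The closest mechanism appears in Kesten's Cauchy law for rotations \cite{Kesten}, which Dolgopyat and Fayad \cite{DF} extend to higher dimensions by proving a Poisson limit for the resonant Fourier modes. We borrow this plan. In our problem the dimension of the torus diverges, and the relevant modes are large deviations of a product instead of small denominators. This is what allows the index to vary.

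Departures from Poisson statistics at long range are familiar for integrable systems of fixed dimension \cite{Berry,HB}. The gap between typical and mean values of $|Z|$ at complex temperature is discussed in \cite{Gurarie,CKKF}, and freezing along a vertical line was proposed for the zeta function in \cite{FHK}. Stable laws also occur in the complex REM \cite{KK}, where they come from the extreme energies. Among our tools, the classification of tuples by their linear relations follows \cite{BCP,BCMN}, and the change of measure in Eq.~\eqref{palm} is that of Siegmund and Yakir \cite{SY}.

\section{Summary}

We write $\E$ for the average over the field, $\I$ for an indicator, and $\langle\cdot\rangle$ for the uniform average over an angle $\theta\in\TT=\R/2\pi\mathbb Z$. The Fourier transform is $\hat\varphi(\tau)=\int\varphi(r)e^{\ii\tau r}dr$.

\subsection{The interface model}

Let $V=\{1,\dots,N\}$, $\sigma_V\in\{-1,1\}^V$ and $H(\sigma_V):=\sigma_V\cdot h_V$. The spectrum depends only on the rectified field $x_i:=|h_i|$. \emph{Throughout the paper the $x_i$ are independent copies of a variable $x$ whose density $p$ has bounded variation, and $\E x^4<\infty$.} This covers the uniform and Gaussian fields of \cite{F2}. Put $\psi:=\E x$ and
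\begin{equation}
Z(z):=\sum_{\sigma_V}e^{-zH(\sigma_V)}=\prod_{i\in V}2\cosh(zx_i),\qquad z\in\mathbb C .
\end{equation}
The energy and entropy per spin at inverse temperature $\beta$ are
\begin{equation}
\mathsf e(\beta):=-\E[x\tanh\beta x],\qquad \mathsf s(\beta):=\beta\mathsf e(\beta)+\E\log2\cosh\beta x .
\end{equation}

We count the levels in a window of width $1/T$ around $E$ with a test function $\varphi$, and define the \textbf{fluctuation}
\begin{equation}\label{Delta}
\Delta(\varphi):=\sum_{\sigma_V}\varphi\big(T(H(\sigma_V)-E)\big)-\frac1{2\pi T}\int_{-T_0}^{T_0}\hat\varphi(t/T)\,e^{\ii tE}Z(\ii t)\,dt .
\end{equation}
The subtracted term is the count predicted by the smoothed level density of the same sample, with smoothing kernel $\sin(T_0r)/\pi r$. The cutoff is any deterministic sequence with $T_0\to\infty$ and $\log T_0=o(N)$. The limits do not depend on it.

\subsection{Variational formula}

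For $y\ge0$ and $\alpha=1/\rho>0$ define
\begin{equation}
u(y,\theta):=\log|2\cosh(y+\ii\theta)|,\quad \Phi(\rho,y):=\log\langle e^{\alpha u}\rangle^{1/\alpha},\quad f_{\alpha,y}(\theta):=e^{\alpha(u-\Phi)} .
\end{equation}
Thus $f_{\alpha,y}$ is a probability density for $\langle\cdot\rangle$. The \textbf{amplitude} $A$ is given by
\begin{equation}\label{A}
\log A:=\inf_{\rho,b>0}\Big\{bE+\rho\log T+\sum_{i\in V}\Phi(\rho,bx_i)\Big\}.
\end{equation}
If $E/N\to\mathsf e(\beta)$ and $N^{-1}\log T\to a$, the stationarity conditions become
\begin{align}
a&=\E\langle f\log f\rangle,\label{eqa}\\
\mathsf e(\beta)&=-\E[x\langle f\,\partial_yu\rangle],\label{eqe}
\end{align}
where $f$ and $u$ are evaluated at $y=bx$.

By Lemma~\ref{convex} below, Eq.~\eqref{eqe} determines $b$ for each $\alpha$. Eq.~\eqref{eqa} then gives a value $a=a_\alpha(\beta)$, which increases continuously and strictly with $\alpha$, starting from $0$. For $\alpha=2$,
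\begin{equation}\label{a2}
a_2(\beta)=\E\big[1-\tanh\beta x-\log(1+e^{-2\beta x})\big]<\mathsf s(\beta).
\end{equation}
Hence every $a\in(0,a_2(\beta))$ selects one pair $(\alpha,b)$, with $0<\alpha<2$. To any pair $(\alpha,b)$ we attach the constants
\begin{equation}\label{constants}
\Sigma^2:=\E\Var_f(u),\quad \kappa:=\alpha\,\E[x^2\langle f(\partial_\theta u)^2\rangle],\quad \omega:=\min_{c\in\R}\E\Var_f(x\,\partial_yu-cu).
\end{equation}

\subsection{Stable fluctuations}

\begin{theorem}\label{stable}
Let $0<\beta<\infty$ and $0<a<a_2(\beta)$. Let $E$ and $T$ be deterministic sequences with $E/N\to\mathsf e(\beta)$ and $N^{-1}\log T\to a$, and let $(\alpha,b)$ solve Eqs.~\eqref{eqa} and \eqref{eqe}. For every real $\varphi\in C_c^\infty(\R)$,
\begin{equation}\label{main}
\lim_{N\to\infty}\E\exp\Big(\ii\,\frac{T\sqrt N}{A}\,\Delta(\varphi)\Big)=\exp\Big(-K\int_0^\infty|\hat\varphi(\tau)|^\alpha d\tau\Big),
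\end{equation}
where
\begin{equation}\label{K}
K:=\frac{\kappa\,(2\pi\kappa)^{-\alpha/2}}{2\pi\Sigma\sqrt{\alpha(\kappa+\alpha\omega)}}\;\frac{\Gamma(1-\alpha/2)}{\Gamma(1+\alpha/2)} .
\end{equation}
If $a>a_1(\beta)$, that is if $\alpha>1$, the same holds for real step functions with compact support.
\end{theorem}

With probability tending to one the infimum in Eq.~\eqref{A} is attained. On the remaining event the ratio in Eq.~\eqref{main} may be defined arbitrarily. Since $\Delta$ is linear, the theorem also gives joint convergence for several test functions.

Take $\varphi=\I_{(0,r]}$ with $r\ge0$. For $a_1(\beta)<a<a_2(\beta)$ the centered counting function then converges, in finite-dimensional distributions, to the stable process with spectral kernel $(e^{\ii\tau r}-1)/\ii\tau$. This is the real \textbf{harmonizable fractional stable motion} \cite[Ch.~7]{ST}, with Hurst exponent $1-1/\alpha\in(0,1/2)$.

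A REM with the same entropy has fluctuations of exponential order $e^{N(\mathsf s-a)/2}$ in such a window. In Eq.~\eqref{A} this value corresponds to the trial point $(\rho,b)=(1/2,\beta/2)$, which is not the minimizer when $a<a_2$. By strict convexity,
\begin{equation}
\lim_{N\to\infty}N^{-1}\log(A/T)<(\mathsf s(\beta)-a)/2\qquad\text{in probability.}
\end{equation}
On these scales the complete interface spectrum is therefore exponentially more rigid than a REM. We make no claim on $\Delta$ for $\beta=0$, for $a\ge a_2$, or for step functions with $\alpha\le1$.

\subsection{REM universality at complex temperature}

\begin{theorem}\label{rem}
Fix any $b>0$ and $a>0$. Let $T$ be deterministic with $N^{-1}\log T\to a$, and let $\alpha\in(0,\infty)$ be the unique solution of Eq.~\eqref{eqa}. Put
\[
m_N:=\inf_{\rho>0}\Big\{\rho\log T+\sum_{i\in V}\Phi(\rho,bx_i)\Big\},\qquad v_n:=\max_{n\le t\le n+1}\log|Z(b+\ii t)|-m_N .
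\]
\begin{enumerate}
\item[(i)] The points $(n/T,v_n)$, $n\ge1$, converge in law on $(0,\infty)\times(-\infty,\infty]$ to a PPP of intensity
\[
\frac{\sqrt{\alpha\kappa}}{2\pi\Sigma}\,e^{-\alpha v}\,d\tau\,dv .
\]
\item[(ii)] Normalize the numbers $\int_n^{n+1}|Z(b+\ii t)|^2dt$, $T\le n\le2T$, to have sum one, and rank them in decreasing order. If $\alpha<2$ they converge in law to the Poisson--Dirichlet distribution $\mathrm{PD}(\alpha/2,0)$. If $\alpha\ge2$ the largest tends to zero in probability.
\end{enumerate}
\end{theorem}

Up to a constant, $|Z(b+\ii t)|^2$ is the power spectrum of the Gibbs distribution of the energy, also called the spectral form factor. Part (ii) says that it undergoes the freezing transition of the REM at $a=a_2(2b)$. No thinning or added randomness is involved.

Section~\ref{TL} solves the variational problem, and Section~\ref{IP} describes a single peak. Theorem~\ref{rem} is proved in Section~\ref{RR}, and Theorem~\ref{stable} in Section~\ref{FL}.

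\section{Thermodynamic limit}\label{TL}

Positive constants $c,C$ may change from line to line and do not depend on $N$.

\subsection{One-spin estimates}

The bounds in this subsection are uniform for $\alpha,b$ in compact subsets of $(0,\infty)$. From $u=y+\log|1+e^{-2y-2\ii\theta}|$ and Jensen's inequality we get
\begin{equation}\label{basic}
\langle u\rangle=y,\qquad y\le\Phi\le y+\log2,\qquad 0\le f\le2^\alpha .
\end{equation}
The same expression shows that $f$ is a continuous function of $(\alpha,e^{-2y},\theta)$ on $(0,\infty)\times[0,1]\times\TT$. It also shows that every moment of $u-y$ under $f$ is bounded uniformly in $y$.

Since $|\tanh(y+\ii\theta)|\le\coth y\le1+1/y$,
\begin{equation}\label{deriv}
x^k\,|(\log\cosh)^{(k)}(bx+\ii\theta)|\le C(1+x)^k,\qquad k=1,2,3 .
\end{equation}
Finally $e^{2u}=2\cosh2y+2\cos2\theta$. For $y$ in a compact subset of $(0,\infty)$ this gives
\begin{equation}\label{slope}
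\big|\sqrt{f(\theta)}-\sqrt{f(\theta')}\big|\ge c\,|\cos2\theta-\cos2\theta'| .
\end{equation}

\subsection{Convexity}

\begin{lemma}\label{convex}
The function $F(\rho,b):=\E\Phi(\rho,bx)$ has a positive definite Hessian on $(0,\infty)^2$. For any $a,b>0$, Eq.~\eqref{eqa} has a unique solution $\alpha$. For any $\alpha,\beta>0$, Eq.~\eqref{eqe} has a unique solution $b$. The resulting $a_\alpha(\beta)$ is continuous and strictly increasing in $\alpha$, vanishes as $\alpha\to0$, and satisfies Eq.~\eqref{a2}.
\end{lemma}

\begin{proof}
The estimates above justify differentiating under $\E$. We have $\partial_\rho\Phi=-\langle f\log f\rangle$ and $\partial_y\Phi=\langle f\partial_yu\rangle$. The second derivative of $\Phi$ in the direction $(\dot\rho,\dot y)$ is
\[
\alpha\Var_f(\dot y\,\partial_yu-\alpha\dot\rho\,u)+\dot y^2\langle f\partial_y^2u\rangle .
\]
As $u$ is harmonic for $y>0$, an integration by parts gives
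\begin{equation}\label{harm}
\langle f\partial_y^2u\rangle=-\langle f\partial_\theta^2u\rangle=\alpha\langle f(\partial_\theta u)^2\rangle>0 .
\end{equation}
So the Hessian is positive definite.

The entropy $\langle f\log f\rangle$ lies in $[0,\alpha\log2]$. It diverges as $\alpha\to\infty$, because $f$ concentrates on $\{0,\pi\}$. With Fatou's lemma and convexity, this settles Eq.~\eqref{eqa}.

Next, $\partial_yu=\sinh2y/(\cosh2y+\cos2\theta)$ is a probability density, so $0\le\partial_y\Phi\le2^\alpha$. As $y\to\infty$ this density tends to $1$. As $y\to0$ it concentrates at $\pm\pi/2$, where $f_{\alpha,0}$ vanishes. Hence $\partial_bF$ increases from $0$ to $\psi$, which settles Eq.~\eqref{eqe}. The function $\rho\mapsto\min_b\{b\mathsf e+F\}$ is strictly convex and $C^1$, with derivative $-a_{1/\rho}$. This gives continuity and monotonicity, and $a_\alpha\le\alpha\log2$ gives the limit at $0$.

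For $\alpha=2$ we have $\Phi=\frac12\log2\cosh2y$, so $b=\beta/2$. With $z=e^{-\beta x}$ the density is $f=|1+ze^{2\ii\theta}|^2/(1+z^2)$. Expanding $\log f$ in a Fourier series,
\[
\langle f\log f\rangle=\frac{2z^2}{1+z^2}-\log(1+z^2)\le\log(1+z^2).
\]
Since $\mathsf s=\E[\log(1+z^2)+\beta x(1-\tanh\beta x)]$, Eq.~\eqref{a2} follows.
\end{proof}

\subsection{The coarse field}

Let $q:=N^{10}$ and $\bar x_i:=\lfloor qx_i\rfloor/q$. Replace $p$ by its average on each interval of this mesh. The law of $x_V$ changes by $O(N/q)$ in total variation, because $p$ has bounded variation. We may therefore assume that, \emph{given $\bar x_V$, the $x_i$ are independent and uniform on $[\bar x_i,\bar x_i+1/q)$}. We write $\bar\PP$ and $\bar\E$ for this conditional law.

Let $\GG$ be the event that
\begin{itemize}
\item $\min_i\bar x_i\ge N^{-2}$ and $\sum_i\bar x_i^4\le(1+\E x^4)N$;
\item the empirical distribution function of $\bar x_V$ is uniformly within $N^{-1/3}$ of that of $p$.
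\end{itemize}
Then $\PP(\GG)\to1$. All conditional statements below are uniform on $\GG$; equivalently, they hold along any sequence of coarse fields in $\GG$. Fix a compact interval in $(0,\infty)$ of positive $p$-measure, and call $i$ \textbf{regular} if $\bar x_i$ lies in it. There are at least $cN$ regular vertices.

In the setting of Theorem~\ref{stable}, let $(1/\bar\alpha,\bar b)$ and $\log\bar A$ be the minimizer and the minimum in Eq.~\eqref{A}, with $\bar x_V$ in place of $x_V$. In the setting of Theorem~\ref{rem}, put $\bar b:=b$, minimize over $\rho$ only, and define $E$ by the second equation below. In both cases
\begin{equation}\label{saddle}
\sum_i\langle f_i\log f_i\rangle=\log T,\qquad E+\sum_i\bar x_i\langle f_i\,\partial_yu(y_i,\cdot)\rangle=0,
\end{equation}
where $y_i:=\bar b\bar x_i$ and $f_i:=f_{\bar\alpha,y_i}$, and
\[
\log\bar A=\bar bE+\bar\alpha^{-1}\log T+\sum_i\Phi(1/\bar\alpha,y_i).
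\]
After division by $N$ the minimized functions are convex and converge to a strictly convex limit. Hence $(\bar\alpha,\bar b)\to(\alpha,b)$, and the same holds with $x_V$. The bound on $\partial_y\Phi$ then gives $\log\bar A=\log A+o(1)$ in the first setting, and $\log\bar A=bE+m_N+o(1)$ in the second.

Both theorems concern the function
\begin{equation}\label{G}
G(t):=\bar A^{-1}e^{(\bar b+\ii t)E}Z(\bar b+\ii t),\qquad T|G(t)|^{\bar\alpha}=(1+o(1))\prod_if_{\bar\alpha,\bar bx_i}(tx_i).
\end{equation}
By Eq.~\eqref{deriv}, $\log|G|$ is $CN$-Lipschitz. We call $[n,n+1]$ the \textbf{cell} $n$. With $\gamma:=\min(\alpha,1)/4$, set
\begin{equation}\label{MY}
M_n:=\max_{[n,n+1]}|G|,\qquad Y_n:=\max\Big\{M_n,\Big(\sqrt N\int_n^{n+1}|G|^\gamma dt\Big)^{1/\gamma}\Big\}.
\end{equation}

\section{Independent phases}\label{IP}

\subsection{Free cells}

Let $L:=\lceil\max(T_0,e^{\sqrt N})\rceil$, with $T_0:=0$ in the setting of Theorem~\ref{rem}. Then $L=e^{o(N)}$. We consider only cells $n>L$. A tuple $(n_1,\dots,n_k)$ is \textbf{free} if
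\[
|m_1n_1+\dots+m_kn_k|>L\qquad\text{for all }m\in\mathbb Z^k\text{ with }0<\|m\|_\infty\le L .
\]
A single cell is free. For a free $k$-tuple, at most $(2L+1)^{k+2}=e^{o(N)}$ cells $n_0$ make $(n_0,\dots,n_k)$ non-free.

Define $\theta^n_i:=nx_i+\epsilon_{i,n}\in\TT$, where the auxiliary variables $\epsilon_{i,n}$ are independent and uniform on $[0,1/q]$.

\begin{lemma}\label{free}
Fix $k$, and let $(n_1,\dots,n_k)$ be free. Under $\bar\PP$ the vectors $(\theta_i^{n_1},\dots,\theta_i^{n_k})$, $i\in V$, are independent. Each has density $1+O(1/q)$ with respect to the uniform law on $\TT^k$.
\end{lemma}

\begin{proof}
We use the Erd\H{o}s--Tur\'an--Koksma inequality \cite[Thm.~1.21]{DT}, which passes from point sets to probability measures by approximation. It says that the mass given by a probability $\mu$ on $\TT^k$ to a box differs from the uniform mass by at most
\[
C_k\Big(D^{-1}+\sum_{0<\|m\|_\infty\le D}|\hat\mu(m)|\Big).
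\]
Take for $\mu$ the law of $(n_jx_i)_{j\le k}$, and $D=q^{k+1}\le L$. Each coefficient in the sum is at most $2q/L$, so the error is $O(q^{-k-1})$. The density in the statement is $(2\pi q)^k$ times the $\mu$-mass of a box of side $1/q$.
\end{proof}

For $\theta\in\TT^V$ define
\begin{equation}
g_\theta(s):=\bar A^{-1}e^{(\bar b+\ii s)E}\prod_i2\cosh\big(y_i+\ii(\theta_i+s\bar x_i)\big).
\end{equation}
On $\GG$ the logarithmic derivative of each $\cosh$ is $O(N^2)$. Therefore
\begin{equation}\label{compare}
G(n+s)=e^{\ii nE}g_{\theta^n}(s)\,\big(1+O(N^{-7})\big),\qquad 0\le s\le2 .
\end{equation}

In the next two subsections $\bar x_V$ is fixed and $\theta$ has the uniform law $P_0$. Let
\[
dQ_s:=T|g_\theta(s)|^{\bar\alpha}\,dP_0 .
\]
This is a probability measure, under which the angles $\theta_i+s\bar x_i$ are independent with densities $f_i$.

\subsection{Local limit}

Let $X$ be a continuous logarithm of $g_\theta$, and write
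\[
X(s)=R+\ii\vartheta,\qquad X'(s)=\sqrt N(\eta+\ii\xi),\qquad \vartheta\in\TT .
\]
Under $Q_s$ the variables $R,\xi,\eta$ are sums of independent terms. Eq.~\eqref{saddle} says that $R$ and $\xi$ are centered. Their terms are even in the angles, while those of $\eta$ are odd. So $\eta$ is centered and uncorrelated with both.

By Lyapunov's theorem $(R/\sqrt N,\xi,\eta)$ has a Gaussian limit. In that limit the first coordinate has variance $\Sigma^2$. Given that it vanishes, $\xi$ and $\eta$ are independent with variances $\omega$ and $\kappa/\alpha$. We denote by $\mathsf N_w$ the centered Gaussian law of variance $w$.

\begin{lemma}\label{llt}
Uniformly in $s$, we have the vague convergence
\begin{equation}\label{lltA}
\sqrt N\,Q_s\big((R,\vartheta,\xi,\eta)\in\cdot\big)\to\frac{dR}{\Sigma\sqrt{2\pi}}\,\frac{d\vartheta}{2\pi}\,\mathsf N_\omega(d\xi)\,\mathsf N_{\kappa/\alpha}(d\eta).
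\end{equation}
Moreover, for all $v\in\R$ and $r\ge0$,
\begin{equation}\label{lltB}
\sqrt N\,Q_s\big(|R-v|\le1,\ |\xi|+|\eta|\ge r\big)\le Ce^{-cr^2}.
\end{equation}
\end{lemma}

\begin{proof}
Changing $s$ only rotates $\vartheta$, so take $s=0$. We follow the Fourier proof of the local limit theorem \cite[Ch.~10]{Breiman}. Fix $k\in\mathbb Z$ and $\lambda,\lambda'\in\R$. For $t$ in a bounded interval let
\[
\phi(t):=Q_0\big[e^{\ii(tR+k\vartheta+\lambda\xi+\lambda'\eta)}\big].
\]
This is a product over the vertices. For a regular vertex the random phase is
\[
tu+k\arg\cosh(y_i+\ii\theta_i)+O(N^{-1/2}).
\]

Suppose $k\ne0$. The main term is continuous and nonconstant, since the argument winds while $u$ is periodic. By compactness the factor has modulus at most $1-c$, so $|\phi(t)|\le e^{-cN}$.

Suppose $k=0$. The same argument applies for $t$ away from zero, and a second-order expansion applies near zero. Together they bound the factor by $1-ct^2+C/N$. Thus $|\phi(t)|\le Ce^{-cNt^2}$.

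Now let $w$ be integrable and continuous, with $\hat w$ compactly supported. Write $w(R)$ as a Fourier integral and rescale $t$ by $\sqrt N$. Dominated convergence and the central limit theorem give
\[
\sqrt N\,Q_0\big[w(R)e^{\ii(k\vartheta+\lambda\xi+\lambda'\eta)}\big]\to\I(k=0)\,\frac{\int w}{\Sigma\sqrt{2\pi}}\,e^{-\omega\lambda^2/2-\kappa\lambda'^2/2\alpha}.
\]
Apply this to $w_0(R)e^{\ii t'R}$, $t'\in\R$, where $w_0$ is a strictly positive function of the same kind. L\'evy's continuity theorem gives weak convergence of the measures weighted by $w_0$. This implies Eq.~\eqref{lltA}.

For Eq.~\eqref{lltB}, split $V$ into two parts, each with $cN$ regular vertices. On the event considered, one part contributes at least $r/4$ in absolute value to $\xi$ or to $\eta$. By Hoeffding's inequality and Eq.~\eqref{deriv}, this has probability at most $Ce^{-cr^2}$. Condition on that part. The Berry--Esseen bound for the other part shows that $|R-v|\le1$ has probability at most $C/\sqrt N$.
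\end{proof}

\subsection{Shape of a peak}

Let $Y$ be defined from $g_\theta$ on $[0,1]$ as in Eq.~\eqref{MY}. Let $s^*$ be the first maximizer of $|g_\theta|$ on $[0,1]$, and put
\[
\zeta:=g_\theta(s^*),\qquad \xi^*:=N^{-1/2}\operatorname{Im}X'(s^*).
\]
The \textbf{defect} measures how far $g_\theta$ is from an isolated Gaussian peak:
\[
d:=\int_\R\Big|(g_\theta\I_{[0,1]})(s^*+r/\sqrt N)-\zeta e^{\ii\xi^*r-\kappa r^2/2}\Big|\,dr+\max_{[1,2]}|g_\theta| .
\]
Writing $\zeta=e^{v+\ii\vartheta}$, define
\begin{equation}\label{nu}
\nu(d\zeta,d\xi):=\frac{\sqrt{\alpha\kappa}}{2\pi\Sigma}\,e^{-\alpha v}dv\,\frac{d\vartheta}{2\pi}\,\mathsf N_\omega(d\xi).
\end{equation}

\begin{lemma}\label{peak}
For all $z>0$ we have $TP_0(Y>z)\le Cz^{-\bar\alpha}$. For each $\delta>0$, the measure $TP_0((\zeta,\xi^*,d)\in\cdot)$ restricted to $|\zeta|>\delta$ converges weakly to the corresponding restriction of $\nu$, with $d=0$.
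\end{lemma}

\begin{proof}
Put $I:=\sqrt N\int_{-1}^3|g_\theta|^{\bar\alpha}ds$. For any $\Psi\ge0$, inserting the factor $I/I$ gives
\begin{equation}\label{palm}
T\,P_0[\Psi]=\int_{-1}^3\sqrt N\,Q_s[\Psi/I]\,ds .
\end{equation}

\emph{The path under $Q_s$.} Let $\ell:=\log N$ and $r_N:=\ell^2/\sqrt N$. By parity and Eq.~\eqref{harm}, $Q_s[X''(s)]=-N\bar\kappa$ with $\bar\kappa$ real and $\bar\kappa\to\kappa$. We claim that, outside an event of $Q_s$-probability $O(e^{-c\ell^2})$,
\begin{gather}
|\xi|,|\eta|\le\ell,\qquad |X''(s)+N\bar\kappa|\le N^{2/3},\label{good1}\\
|g_\theta(s+r)|\le e^{R-\ell^3}\quad\text{for }r_N\le|r|\le4 .\label{good2}
\end{gather}
The first line follows from Hoeffding's inequality and Eq.~\eqref{deriv}. For the second, Eq.~\eqref{slope} gives, for $|r|\le4$,
\[
Q_s\Big[\Big|\frac{g_\theta(s+r)}{g_\theta(s)}\Big|^{\bar\alpha/2}\Big]=\prod_i\Big\langle\sqrt{f_i(\cdot)f_i(\cdot+r\bar x_i)}\Big\rangle\le\exp\Big(-c\sum_{i\text{ regular}}\sin^2r\bar x_i\Big)\le e^{-c'Nr^2}.
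\]
The last step uses the convergence of the empirical law and the continuity of $\sin^2(rx)/r^2$ up to $r=0$. Markov's inequality on a grid of mesh $1/N$, together with $|X'|\le CN$, proves Eq.~\eqref{good2}.

Since $|X'''|\le CN$, Eq.~\eqref{good1} implies, uniformly for $|r|\le\ell^2$,
\begin{equation}\label{parabola}
X(s+r/\sqrt N)=R+\ii\vartheta+(\eta+\ii\xi)r-\bar\kappa r^2/2+o(1).
\end{equation}
The corresponding expansion holds for the derivative in $r$.

\emph{Negligible terms.} Take $\Psi=\I(Y>z)$, so that $\Psi/I\le z^{-\bar\alpha}Y^{\bar\alpha}/I$. The Lipschitz bound gives
\[
I\ge cN^{-1/2}\max_{[-1,3]}|g_\theta|^{\bar\alpha},
\]
hence $Y^{\bar\alpha}/I\le N^C$ always. So the exceptional event contributes $o(1)z^{-\bar\alpha}$ to Eq.~\eqref{palm}. The same is true of the values $s\notin[-r_N,1+r_N]$, for which Eq.~\eqref{good2} gives $Y\le N^Ce^{R-\ell^3}$.

\emph{The tail.} In the remaining case put $v:=R+\eta^2/2\bar\kappa$. Eqs.~\eqref{good2} and \eqref{parabola} give
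\begin{equation}\label{Iv}
I=(1+o(1))\,e^{\bar\alpha v}\sqrt{2\pi/\alpha\kappa},\qquad Y\le Ce^v .
\end{equation}
Sum Eq.~\eqref{lltB} over the integer part of $\eta^2/2\bar\kappa$. This shows that Eq.~\eqref{lltB} also holds with $R$ replaced by $R+\eta^2/2\bar\kappa$, with other constants. Summing over unit intervals of $v$,
\[
\sqrt N\,Q_s\big[e^{-\bar\alpha v}\,\I(Ce^v>z)\big]\le C'z^{-\bar\alpha}.
\]
This proves the first assertion.

\emph{The limit.} Let $\Psi$ be $\I(|\zeta|>\delta)$ times a bounded continuous function of $(\zeta,\xi^*,d)$. The preceding bounds let us restrict Eq.~\eqref{palm} to $s\in[r_N,1-r_N]$. They also let us restrict to bounded $(R,\xi,\eta)$, with arbitrarily small error. There Eqs.~\eqref{good2} and \eqref{parabola} give
\[
\sqrt N(s^*-s)=\eta/\kappa+o(1),\quad \zeta=e^{v+\ii(\vartheta+\xi\eta/\kappa)+o(1)},\quad \xi^*=\xi+o(1),\quad d=o(1).
\]
For fixed $(\xi,\eta)$, the passage from $(R,\vartheta)$ to $(v,\vartheta+\xi\eta/\kappa)$ is a translation. Inserting Eqs.~\eqref{lltA} and \eqref{Iv} into Eq.~\eqref{palm} therefore yields $\nu$.
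\end{proof}

By Lemma~\ref{free} and Eq.~\eqref{compare}, the tail bound passes to every cell $n>L$:
\begin{equation}\label{tail}
T\,\bar\PP(Y_n>z)\le Cz^{-\bar\alpha}.
\end{equation}
Suppose $\alpha<2$, and put $Y_{n,z}:=\min(Y_n,z)^{1-\gamma}Y_n^\gamma$. For every $z>0$ we then have
\begin{equation}\label{trunc}
\sqrt N\int_n^{n+1}\min(|G|,z)^k\,dt\le Y_{n,z}^k\quad(k=1,2),\qquad T\,\bar\E\,Y_{n,z}^2\le Cz^{2-\bar\alpha}.
\end{equation}
The first bound follows from Eq.~\eqref{MY}. The second follows by integrating Eq.~\eqref{tail}, since $2\gamma<\alpha<2$.

\section{Relation with the Random Energy Model}\label{RR}

\subsection{Resonances}

Cells such as $n_1$, $n_2$ and $n_1+n_2$ have strongly dependent phases. The next lemma shows that a further peak always has an exponential cost, whatever its arithmetic relation to the others.

\begin{lemma}\label{reson}
For each $k\ge1$ there is $c>0$ such that the following holds for large $N$. Let $(n_1,\dots,n_k)$ be free, and let $n_0>L$ satisfy $|n_0-n_l|\ge2$ for $1\le l\le k$. Then for some $j\in\{1,\dots,k\}$,
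\begin{equation}\label{res}
\E\Big[\I_\GG\,(M_{n_0}M_{n_j})^{\bar\alpha/2}\prod_{l\ne0,j}M_{n_l}^{\bar\alpha}\Big]\le T^{-k}e^{-cN}.
\end{equation}
\end{lemma}

\begin{proof}
For $t_l$ in the cell $n_l$, put $F_l(x):=f_{\alpha,bx}(t_lx)$ and
\[
\Pi_j:=\prod_{l\ne0,j}F_l,\qquad J_j:=\sup_{t_0,\dots,t_k}\int\sqrt{F_0F_j}\;\Pi_j\,p\,dx .
\]
Each $M_n$ is within a constant factor of the maximum over a grid of mesh $1/N$. On $\GG$ we have $f_{\bar\alpha,\bar bx}=f_{\alpha,bx}+o(1)$ uniformly in $x$ and $\theta$. By Eq.~\eqref{G} and the independence of the $x_i$, the left side of Eq.~\eqref{res} is at most
\[
CN^{k+1}T^{-k}(J_j+o(1))^N .
\]
It suffices to show that $\min_jJ_j\le1-c$.

Suppose not. Then along a subsequence there are tuples with $\liminf\min_jJ_j\ge1$. By a diagonal extraction we may assume that, for each $m\in\mathbb Z^{k+1}$, the sequence $|\sum_lm_ln_l|$ is either bounded or tends to infinity. The vectors $m$ for which it is bounded form a group $\mathcal L$.

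By freeness, no nonzero element of $\mathcal L$ has $m_0=0$. So $\mathcal L$ has rank at most one. If it is trivial, take $j=1$. Otherwise its generator has $m_j\ne0$ for some $j\ge1$, because $n_0\to\infty$; take this $j$. In either case, neither $(n_l)_{l\ne0}$ nor $(n_l)_{l\ne j}$ satisfies a nonzero relation in $\mathcal L$.

Choose the $t_l$ to attain $J_j$. By the Riemann--Lebesgue lemma, the phases $t_lx$ of either family become uniform, mutually independent and independent of $x$. Thus $\int F_j\Pi_jp\to1$ and $\int F_0\Pi_jp\to1$. It follows that
\[
J_j=1-\frac12\int\big(\sqrt{F_0}-\sqrt{F_j}\big)^2\,\Pi_j\,p\,dx+o(1).
\]
The integral must therefore tend to zero. Since $\Pi_j$ converges in law to a strictly positive variable, $\sqrt{F_0}-\sqrt{F_j}\to0$ in $p$-measure. By Eq.~\eqref{slope}, so does $\cos2t_0x-\cos2t_jx$. However,
\[
\int(\cos2t_0x-\cos2t_jx)^2p\,dx=1-\int\cos\big(2(t_0-t_j)x\big)\,p\,dx+o(1).
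\]
This is bounded away from zero, since $|t_0-t_j|\ge1$ and $p$ is a density. We have reached a contradiction.
\end{proof}

\subsection{The Poisson limit}

Let $(\zeta_n,\xi_n,d_n)$ be the value of $(e^{\ii nE}\zeta,\xi^*,d)$ at $\theta=\theta^n$. By Eq.~\eqref{compare}, $M_n=(1+o(1))|\zeta_n|$.

\begin{lemma}\label{poisson}
Fix $0<\tau_1<\tau_2$ and $\delta>0$. Call $n$ \emph{high} if $n/T\in[\tau_1,\tau_2]$ and $|\zeta_n|>\delta$. The points $(n/T,\zeta_n,\xi_n)$ of the high cells converge in law to the PPP of intensity $d\tau\,\nu$ on this region. Their largest defect tends to zero in probability.
\end{lemma}

\begin{proof}
All expectations are restricted to $\GG$. By Lemmas~\ref{free} and \ref{peak}, the expected number of high cells with $d_n>\delta'$ tends to zero for every $\delta'>0$. If $n$ and $n+1$ are both high, then $d_n>\delta/2$. So, with probability tending to one, no two high cells are adjacent.

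Let $B$ be a continuity set for the limiting intensity that is a finite union of boxes, and let $\mu$ be its mass. Let $S_k$ count the ordered $k$-tuples of cells with points in $B$ and mutual distances at least $2$.

All but a vanishing fraction of the tuples are free. By Lemmas~\ref{free} and \ref{peak}, the free ones contribute $\mu^k+o(1)$ to $\E S_k$. The factors $e^{\ii nE}$ do not matter: $\nu$ is rotation invariant, so by compactness the convergence in Lemma~\ref{peak} is uniform over rotations.

A non-free tuple has a maximal free subtuple, of some size $l$ with $1\le l<k$. There are at most $T^le^{o(N)}$ such tuples. Apply Lemma~\ref{reson} to the free subtuple and one further cell. By Markov's inequality, the probability that all the cells are high is at most $CT^{-l}e^{-cN}$. The non-free tuples thus contribute $o(1)$, and $\E S_k\to\mu^k$.

In particular, the number of even high cells and the number of odd high cells have bounded moments of every order. So $S_k$ and the $k$-th factorial power of the count in $B$ are uniformly integrable. They agree with probability tending to one. Hence all factorial moments of the count converge to those of a Poisson variable of mean $\mu$. Convergence of the means and of the void probabilities on such sets $B$ implies convergence to the PPP, by Kallenberg's criterion \cite[Prop.~3.22]{Resnick}.
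\end{proof}

\subsection{Proof of Theorem \ref{rem}}

We have $v_n=\log|\zeta_n|+o(1)$, so part (i) follows from Lemma~\ref{poisson}.

For part (ii), let $w_n:=\sqrt N\int_n^{n+1}|G|^2dt$. On the high cells the defect vanishes in the limit, so
\[
w_n=\sqrt{\pi/\kappa}\,|\zeta_n|^2+o(1).
\]
The points $|\zeta_n|^2$, $T\le n\le2T$, converge to a PPP with intensity proportional to $r^{-1-\alpha/2}dr$.

Let $\alpha<2$. By Eq.~\eqref{trunc}, the cells with $|\zeta_n|\le\delta$ have total expected weight at most $C\delta^{2-\bar\alpha}$. Letting $\delta\to0$, the ranked weights converge jointly with their sum. The ranked points of this PPP, divided by their sum, have law $\mathrm{PD}(\alpha/2,0)$ \cite{PY}.

Let $\alpha\ge2$. The points of the PPP now have infinite sum, so $\sum_nw_n\to\infty$ in probability. On the other hand $\max_nw_n\le\max_nY_n^2$ is tight, by Eq.~\eqref{tail}. \qed

\section{Fluctuations of the levels}\label{FL}

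We now prove Theorem~\ref{stable}. Take $m=1$ for a step function, and $m\ge2$ with $m\alpha>1$ for a smooth function. With $W(\tau):=\min(1,\tau^{-m})$ we have
\[
|\hat\varphi(\tau-\ii r)|\le CW(\tau),\qquad \tau>0,\ |r|\le1 .
\]
Fix $\alpha'<\alpha$ with $m\alpha'>1$, and put $W_n:=W(n/T)$. For large $N$,
\begin{equation}\label{Wsum}
\sum_nW_n^{\bar\alpha}\le\sum_nW_n^{\alpha'}\le CT .
\end{equation}
The restriction $\alpha>1$ for step functions is needed for this summability.

\subsection{Contour shift}

Almost surely no level falls on a jump of the test function. Fourier inversion then gives
\begin{equation}\label{inv}
\Delta(\varphi)=\frac1{\pi T}\operatorname{Re}\int_{T_0}^\infty\hat\varphi(t/T)\,e^{\ii tE}Z(\ii t)\,dt .
\end{equation}

\begin{lemma}\label{contour}
Let $w(t):=\hat\varphi((t-\ii\bar b)/T)$, and let $L':=\lceil e^{C'N}\rceil$ with $C'$ large enough. Then, in probability,
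\[
\frac{\pi T\sqrt N}{\bar A}\,\Delta(\varphi)-\operatorname{Re}\sum_{L<n<L'}\sqrt N\int_n^{n+1}w\,G\,dt\to0 .
\]
\end{lemma}

\begin{proof}
In the variable $z=\ii t$, move the path of Eq.~\eqref{inv} to $\operatorname{Re}z=\bar b$. The segment at infinity vanishes because $\hat\varphi$ decays.

The other connecting segment, and the part of the new path with $t\le L+1$, lie in the rectangle
\[
z=b'+\ii t,\qquad 0\le b'\le2b,\quad T_0\le t\le L+1 .
\]
For any $\delta>0$,
\[
\log|Z(z)|\le b'\sum_ix_i+\sum_i\log\big(|1+e^{-2zx_i}|+\delta\big).
\]
For $0\le r\le1$ we have $\langle\log|1+re^{\ii\theta}|\rangle=0$, and hence
\[
\big\langle\log(|1+re^{\ii\theta}|+\delta)\big\rangle\le\sqrt\delta\,\big\langle|1+re^{\ii\theta}|^{-1/2}\big\rangle\le C\sqrt\delta .
\]
Since $T_0\to\infty$, the Riemann--Lebesgue lemma shows that each term of the last sum has mean at most $C\sqrt\delta+o(1)$, uniformly on the rectangle. The terms are bounded and independent, and on $\GG$ their sum is $CN/\delta$-Lipschitz in $z$. Apply Hoeffding's inequality on a net of mesh $1/N$, which has $e^{o(N)}$ points, and let $\delta\to0$. As $\mathsf e+\psi>0$, with probability tending to one
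\[
|e^{zE}Z(z)|\le e^{Nb(\mathsf e+\psi)+o(N)}\qquad\text{on the part }b'\le\bar b\text{ of the rectangle.}
\]
By Eq.~\eqref{basic}, $\log\bar A\ge N[b(\mathsf e+\psi)+a/\alpha]-o(N)$. These two pieces of the path have length $e^{o(N)}$, so they are negligible.

It remains to discard $t\ge L'$. For smooth $\varphi$ this part is at most $e^{CN}/L'$, by the decay of $\hat\varphi$. For a step function with jumps at points $r_j$, it is a combination of the integrals
\[
\int_{\bar b+\ii L'}^{\bar b+\ii\infty}e^{zD}\,\frac{dz}z,\qquad D=E+r_j/T-H(\sigma_V),
\]
with coefficients of total size at most $e^{CN}$. Each $H(\sigma_V)$ has a bounded density. So, with probability tending to one, all the $|D|$ exceed $4^{-N}$. An integration by parts again gives the bound $e^{CN}/L'$.
\end{proof}

\subsection{Cancellation of the low peaks}

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. We choose it so that the derivative of $v\mapsto\chi(e^v)$ is a bump function of Gevrey class $2$. Fourier inversion of $e^{v/2}\chi(e^v)$ then gives
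\begin{equation}\label{mellin}
\chi(r)=\int_\R\tilde\chi(\lambda)\,r^{-1/2+\ii\lambda}d\lambda,\qquad |\tilde\chi(\lambda)|\le Ce^{-c\sqrt{|\lambda|}} .
\end{equation}
For $0<\delta<1$, split the term of cell $n$ in Lemma~\ref{contour} as $U_n+U_n'$, where
\[
U_n:=\sqrt N\int_n^{n+1}w\,G\,\chi(W_n|G|/\delta)\,dt .
\]

\begin{lemma}\label{low}
With $C$ independent of $\delta$,
\[
\limsup_{N\to\infty}\E\Big[\I_\GG\Big|\sum_{L<n<L'}U_n\Big|^2\Big]\le C\delta^{2-\alpha}.
\]
\end{lemma}

\begin{proof}
Expand the square, and distinguish three kinds of pairs $(n,j)$.

\emph{Equal or adjacent cells.} Eq.~\eqref{trunc} with $z=2\delta/W_n$ gives
\[
\bar\E|U_n|^2\le C\delta^{2-\bar\alpha}W_n^{\bar\alpha}/T .
\]
By the Cauchy--Schwarz inequality and Eq.~\eqref{Wsum}, these pairs contribute at most $C\delta^{2-\alpha}+o(1)$.

\emph{Other non-free pairs.} We have
\[
|U_n|\le C\sqrt N\min(W_nM_n,1)\le C\sqrt N(W_nM_n)^{\bar\alpha/2}.
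\]
Lemma~\ref{reson} with $k=1$ gives
\[
\E[\I_\GG|U_nU_j|]\le CN\,(W_n^{\alpha'}+W_j^{\alpha'})\,e^{-cN}/T .
\]
Each cell has $e^{o(N)}$ non-free partners, so the total is $o(1)$.

\emph{Free pairs.} There are exponentially many of these, so we need a superexponential bound for each. Fix $t$ in cell $n$ and $t'$ in cell $j$. Insert Eq.~\eqref{mellin} for both cutoffs, with variables $\lambda$ and $\lambda'$. The integrand becomes a factor of size at most $e^{CN}$ that depends on the field only through $\bar x_V$, times
\[
\prod_ic_i(t)|c_i(t)|^{-1/2+\ii\lambda}\;\overline{c_i(t')|c_i(t')|^{-1/2+\ii\lambda'}},\qquad c_i(t):=2e^{-y_i}\cosh\big((\bar b+\ii t)x_i\big).
\]
The $N$ factors are bounded, and they are independent under $\bar\PP$. The region $\max(|\lambda|,|\lambda'|)>N^3$ contributes at most $e^{CN-cN^{3/2}}$.

In the complementary region, each factor is $CN^5$-Lipschitz in the arguments of the two $\cosh$. Up to an error $O(N^5/q)=O(N^{-5})$, we may replace these arguments by
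\[
y_i+\ii\big(\theta_i^n+(t-n)\bar x_i\big)\qquad\text{and}\qquad y_i+\ii\big(\theta_i^j+(t'-j)\bar x_i\big).
\]
The resulting function changes sign under $\theta_i^n\mapsto\theta_i^n+\pi$. So its uniform average is zero, and by Lemma~\ref{free} its $\bar\PP$-average is $O(1/q)$. Each factor thus has mean $O(N^{-5})$, and
\[
|\bar\E[U_n\overline{U_j}]|\le e^{CN}\big(N^{-5N}+e^{-cN^{3/2}}\big).
\]
The sum over at most $L'^2$ pairs tends to zero.
\end{proof}

\subsection{Evaluation of the limit}

The term $U_n'$ vanishes unless $W_nM_n>\delta$. By Eq.~\eqref{tail}, the probability that this happens for some $n>L$ with $n/T\notin[\tau_1,\tau_2]$ is at most
\[
C_\delta\,(\tau_1+\tau_2^{1-m\alpha'})+o(1).
\]
Inside $[\tau_1,\tau_2]$ we have $w(t)=\hat\varphi(n/T)+o(1)$ on cell $n$, and only cells with $|\zeta_n|>\delta/2$ contribute.

The map $z\mapsto z[1-\chi(W_n|z|/\delta)]$ is Lipschitz. By Eq.~\eqref{compare} and the vanishing of the defects, the contributing cells satisfy $U'_n=B_\delta(n/T,\zeta_n,\xi_n)+o(1)$ in probability, where
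\[
B_\delta(\tau,\zeta,\xi):=\hat\varphi(\tau)\,\zeta\int_\R e^{\ii\xi r-\kappa r^2/2}\Big[1-\chi\big(W(\tau)|\zeta|e^{-\kappa r^2/2}/\delta\big)\Big]dr .
\]
This function is continuous and odd in $\zeta$, and its support has finite $d\tau\,\nu$-measure. Apply Lemma~\ref{poisson}, and then let $\tau_1\to0$ and $\tau_2\to\infty$. We obtain
\begin{equation}\label{compound}
\E\exp\Big(\frac\ii\pi\operatorname{Re}\sum_nU_n'\Big)\to\exp\Big(-\int_0^\infty d\tau\int\Big[1-\cos\frac{\operatorname{Re}B_\delta}\pi\Big]d\nu\Big).
\end{equation}

As $\delta\to0$,
\[
B_\delta\to B_0:=\hat\varphi(\tau)\,\zeta\,\sqrt{2\pi/\kappa}\;e^{-\xi^2/2\kappa}.
\]
The integrand in Eq.~\eqref{compound} is bounded by $C\min(1,W^2|\zeta|^2)$, which is integrable because $\alpha<2$ and $m\alpha>1$. By Lemmas~\ref{contour} and \ref{low}, and since $\bar A/A\to1$, the limit in Eq.~\eqref{main} is the right side of Eq.~\eqref{compound} with $B_0$ in place of $B_\delta$.

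The average over the argument of $\zeta$ produces the Bessel function $J_0$. We use
\[
\int_0^\infty\frac{1-J_0(r)}{r^{1+\alpha}}\,dr=\frac{\Gamma(1-\alpha/2)}{\alpha\,2^\alpha\,\Gamma(1+\alpha/2)},\qquad \int e^{-\alpha\xi^2/2\kappa}\,\mathsf N_\omega(d\xi)=\sqrt{\frac\kappa{\kappa+\alpha\omega}} .
\]
The exponent is then $-\int_0^\infty|\hat\varphi|^\alpha d\tau$ multiplied by
\[
\frac{\sqrt{\alpha\kappa}}{2\pi\Sigma}\;\pi^{-\alpha}\Big(\frac{2\pi}\kappa\Big)^{\alpha/2}\sqrt{\frac\kappa{\kappa+\alpha\omega}}\;\frac{\Gamma(1-\alpha/2)}{\alpha\,2^\alpha\,\Gamma(1+\alpha/2)} .
\]
This equals the constant $K$ of Eq.~\eqref{K}, which proves Theorem~\ref{stable}. \qed

\begin{thebibliography}{99}
\bibitem{Derrida} B. Derrida, \textit{Random-energy model: an exactly solvable model of disordered systems}, Phys. Rev. B 24, 2613 (1981).
\bibitem{F1} S. Franchini, \textit{A simplified Parisi Ansatz}, Commun. Theor. Phys. 73, 055601 (2021).
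\bibitem{F2} S. Franchini, \textit{A simplified Parisi Ansatz II: Random Energy Model universality}, Chaos Solitons Fractals 191, 115821 (2025); arXiv:2312.07808.
\bibitem{BFM} H. Bauke, S. Franz, S. Mertens, \textit{Number partitioning as a random energy model}, J. Stat. Mech. P04003 (2004).
\bibitem{BCP} C. Borgs, J. Chayes, B. Pittel, \textit{Phase transition and finite-size scaling for the integer partitioning problem}, Random Struct. Algorithms 19, 247 (2001).
\bibitem{BCMN} C. Borgs, J. Chayes, S. Mertens, C. Nair, \textit{Proof of the local REM conjecture for number partitioning I, II}, Random Struct. Algorithms 34, 217 and 241 (2009).
\bibitem{BK} A. Bovier, I. Kurkova, \textit{Local energy statistics in disordered systems: a proof of the local REM conjecture}, Commun. Math. Phys. 263, 513 (2006).
\bibitem{BGK} G. Ben Arous, V. Gayrard, A. Kuptsov, \textit{A new REM conjecture}, in In and Out of Equilibrium 2, Birkh\"auser (2008).
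\bibitem{CF1} F. Concetti, S. Franchini, \textit{REM universality for linear random energy}, arXiv:2604.06122.
\bibitem{CF2} F. Concetti, S. Franchini, \textit{REM universality and Poisson--Dirichlet Gibbs weights for linear random energy}, arXiv:2606.07757.
\bibitem{Kesten} H. Kesten, \textit{Uniform distribution mod 1}, Ann. of Math. 71, 445 (1960).
\bibitem{DF} D. Dolgopyat, B. Fayad, \textit{Deviations of ergodic sums for toral translations II. Boxes}, Publ. Math. IH\'ES 132, 293 (2020); arXiv:1211.4323.
\bibitem{Berry} M. V. Berry, \textit{Semiclassical theory of spectral rigidity}, Proc. R. Soc. Lond. A 400, 229 (1985).
\bibitem{HB} D. R. Heath-Brown, \textit{The distribution and moments of the error term in the Dirichlet divisor problem}, Acta Arith. 60, 389 (1992).
\bibitem{Gurarie} V. Gurarie, \textit{Dynamical quantum phase transitions in the random field Ising model}, arXiv:1806.08876.
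\bibitem{CKKF} D. Charamis, M. Kulkarni, J. Kurchan, L. Foini, \textit{Quenched properties of the Spectral Form Factor}, arXiv:2509.14406.
\bibitem{FHK} Y. V. Fyodorov, G. A. Hiary, J. P. Keating, \textit{Freezing transition, characteristic polynomials of random matrices, and the Riemann zeta function}, Phys. Rev. Lett. 108, 170601 (2012).
\bibitem{KK} Z. Kabluchko, A. Klimovsky, \textit{Complex random energy model: zeros and fluctuations}, Probab. Theory Relat. Fields 158, 159 (2014).
\bibitem{SY} D. Siegmund, B. Yakir, \textit{Tail probabilities for the null distribution of scanning statistics}, Bernoulli 6, 191 (2000).
\bibitem{ST} G. Samorodnitsky, M. S. Taqqu, \textit{Stable Non-Gaussian Random Processes}, Chapman \& Hall (1994).
\bibitem{DT} M. Drmota, R. F. Tichy, \textit{Sequences, Discrepancies and Applications}, Springer (1997).
\bibitem{Breiman} L. Breiman, \textit{Probability}, Addison-Wesley (1968).
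\bibitem{Resnick} S. I. Resnick, \textit{Extreme Values, Regular Variation and Point Processes}, Springer (1987).
\bibitem{PY} J. Pitman, M. Yor, \textit{The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator}, Ann. Probab. 25, 855 (1997).
\end{thebibliography}

\end{document}
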